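# A short convergence proof for the dual purpose principal and minor component flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Manton, Helmke and Mareels proved that a certain cubic matrix flow converges, from generic initial conditions, to eigenvectors associated with the $p$ smallest eigenvalues of a symmetric matrix. This paper gives a short, self-contained proof of their theorem. One formula supplies an unstable direction at every unwanted equilibrium, and one differential inequality shows that such equilibria attract only a null set. Neither a diagonalisation of the Hessian nor the stable manifold theorem is needed. The weight matrix is assumed diagonal with distinct positive diagonal entries, and the penalty parameter positive. The eigenvalues of the symmetric matrix lying below this parameter are assumed simple and at least $p$ in number.

*Keywords:* Minor components; Principal components; Gradient flow; Oja–Brockett flow; Saddle avoidance

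## 1. Introduction

A minor component flow is a differential equation on $\mathbb R^{n\times p}$ whose typical solution recovers, column by column, the eigenvectors belonging to the $p$ smallest eigenvalues of a symmetric matrix $C$. Manton, Helmke and Mareels [5] introduced the equation

$$\dot X=-CXN+\mu X(N-X^{\mathrm T}X), \tag{1}$$

where $\mu>0$ and $N$ is diagonal with distinct positive eigenvalues. It involves no matrix inverse and allows $C$ to be indefinite. Their main result [5, Theorem 10] is that (1) is a minor component flow whenever the eigenvalues of $C$ are distinct, none equals $\mu$, and at least $p$ are less than $\mu$.

Since (1) is a gradient flow with finitely many equilibria, the substance of the theorem is that the unwanted equilibria are generically avoided. In [5], the Hessian at every equilibrium is reduced to three families of blocks. The local minima are found by a case analysis of these blocks, and the spectrum is computed to check non-degeneracy. A general theorem on gradient flows with non-degenerate critical points is then quoted.

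This paper replaces those steps by two short arguments. First, in suitable coordinates, an unwanted equilibrium has a zero on its diagonal. The first such zero determines an eigenvector of the linearised flow with eigenvalue $(s-g)(s-h)/s$, where $0\le g,h<s$. The same formula covers a zero column, a wrong eigenvector and a wrong ordering. Second, one positive eigenvalue is enough: two solutions trapped near the equilibrium cannot differ by a non-zero multiple of its eigenvector, so Fubini's theorem applies. Non-degeneracy plays no part, and the conditions on the eigenvalues of $C$ greater than or equal to $\mu$ can be dropped.

The closest earlier work is as follows. Flow (1) generalises the Oja–Brockett flow, which descends from [1,6] and whose convergence was analysed in [10]. Yoshizawa [9] decomposes the Hessian of the Oja–Brockett potential into sectors and computes their spectra. In [8] he identifies (1) with the normal form (2) below, with $A$ possibly indefinite. According to the summary of results in [8], he also determines the indices and linearised spectra of all real equilibria, and finds the global minimisers using von Neumann's trace inequality. The eigenvalue used here belongs to the spectra studied in [5,8,9] and is not itself new. What is contributed is a uniform way to obtain it without the rest of the spectrum.

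Proposition 1 below follows the commutation argument of [5]. For a different penalised cost function, Gao, Li and Shen [3] test the Hessian in a single direction, obtained by inserting an unused eigenvector into one column. Proposition 2 contains that choice as a special case, and also applies when the correct eigenvectors appear in the wrong order. Avoidance of strict saddles is a known principle, usually deduced from the centre-stable manifold theorem [4]. The direct proof in Lemma 6 applies a quadratic function of Chetaev type [2] to the difference of two solutions. This is the cone condition of invariant manifold theory, see [11], and no novelty is claimed for it.

Section 2 describes the critical points and their unstable directions. Section 3 states and proves the theorem. Section 4 records the principal component version, and Section 5 concludes.

## 2. The cost function

### 2.1. Assumptions and normal form

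Let $n\ge p\ge1$. Matrix space carries the inner product $\langle U,V\rangle=\operatorname{tr}\{U^{\mathrm T}V\}$ and the associated norm. The standing assumptions are these.

- A1. $\mu>0$.
- A2. $N\in\mathbb R^{p\times p}$ is diagonal, with distinct positive diagonal entries.
- A3. $C\in\mathbb R^{n\times n}$ is symmetric. Its eigenvalues below $\mu$ are simple, and there are at least $p$ of them.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $C$, and let $Q=[v_1,\dots,v_n]$ be an orthogonal matrix of corresponding eigenvectors. Let $b_1>\dots>b_p$ be the diagonal entries of $N$, with $b_k=N_{\sigma(k)\sigma(k)}$. Let $\Pi$ be the permutation matrix for which column $k$ of $X\Pi$ is column $\sigma(k)$ of $X$. The substitution $Y=\sqrt\mu\,Q^{\mathrm T}X\Pi$ turns (1) into

$$\dot Y=F(Y):=AYB-YY^{\mathrm T}Y, \tag{2}$$

where $B=\operatorname{diag}\{b_1,\dots,b_p\}$, $A=\operatorname{diag}\{a_1,\dots,a_n\}$ and $a_i=\mu-\lambda_i$. Thus $a_1\ge\dots\ge a_n$, $a_p>0$, and the positive $a_i$ are distinct. Moreover $F=-\operatorname{grad}f$, where

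$$f(Y)=\tfrac14\|Y^{\mathrm T}Y\|^2-\tfrac12\operatorname{tr}\{Y^{\mathrm T}AYB\}. \tag{3}$$

### 2.2. Critical points

**Proposition 1** (Critical points). *Assume A1–A3. If $F(Y)=0$, then each row and each column of $Y$ has at most one non-zero entry, and every non-zero entry satisfies $Y_{ij}^2=a_ib_j$. In particular, $f$ has finitely many critical points.*

**Proof.** Put $G=Y^{\mathrm T}Y$. Then $(Y^{\mathrm T}AY)B=G^2$ is symmetric, so $Y^{\mathrm T}AY$ commutes with $B$. As the $b_j$ are distinct, $Y^{\mathrm T}AY$ is diagonal. Hence $G^2$ is diagonal, and so is its positive semidefinite square root $G$.

The equation $F(Y)=0$ now reads $(a_ib_j-G_{jj})Y_{ij}=0$. If $Y_{ij}\ne0$ then $a_ib_j=G_{jj}>0$, which determines $i$ from $j$. So column $j$ has no other non-zero entry, and $Y_{ij}^2=G_{jj}=a_ib_j$. The columns are orthogonal, so their non-zero entries lie in different rows. □

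Call a critical point *sorted* if $Y_{kk}\neq0$ for $k=1,\dots,p$. The sorted critical points are the $2^p$ matrices with $Y_{kk}=\pm\sqrt{a_kb_k}$ and all other entries zero.

### 2.3. Instability of the unsorted critical points

The linearisation $L=F'(Y)$ is the negative of the Hessian of $f$, and is therefore self-adjoint. With $G=Y^{\mathrm T}Y$ and $H=YY^{\mathrm T}$, it is

$$L\xi=A\xi B-Y\xi^{\mathrm T}Y-\xi G-H\xi. \tag{4}$$

**Proposition 2** (Unstable direction). *Assume A1–A3. At every unsorted critical point $Y$, the operator $L$ has a positive eigenvalue.*

**Proof.** Let $k$ be the least index with $Y_{kk}=0$. By Proposition 1, $G$ and $H$ are diagonal. Put

$$s=a_kb_k>0,\qquad g=G_{kk},\qquad h=H_{kk}.$$

The first $k-1$ rows and columns are occupied by their diagonal entries. So column $k$ is either zero or has its non-zero entry in a row $i>k$, in which case $g=a_ib_k$. Likewise, row $k$ is either zero or has its non-zero entry in a column $j>k$, in which case $h=a_kb_j$. Hence $g<s$ and $h<s$.

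Let $E\in\mathbb R^{n\times p}$ have a one in position $(k,k)$ and zeros elsewhere. Let $P=YE^{\mathrm T}Y$, which is column $k$ of $Y$ times row $k$ of $Y$. If $P\ne0$, its only non-zero entry is in position $(i,j)$, and $a_ib_j=gh/s$. Thus $APB=(gh/s)P$, whether or not $P$ vanishes. Also $AEB=sE$, $EG=gE$ and $HE=hE$, and therefore

$$YP^{\mathrm T}Y=HEG=ghE,\qquad PG=YE^{\mathrm T}HY=hP,\qquad HP=YGE^{\mathrm T}Y=gP.$$

Substitution into (4) gives

$$LE=(s-g-h)E-P,\qquad LP=-ghE+(gh/s-g-h)P,$$

and so

$$L(sE-P)=\frac{(s-g)(s-h)}{s}\,(sE-P). \tag{5}$$

The factor is positive, and $sE-P\ne0$ because $P_{kk}=Y_{kk}^2=0$. □

### 2.4. Convergence to a critical point

**Lemma 3** (Convergence). *Assume A1–A3. The sub-level sets of $f$ are compact. For each initial condition, (2) has a unique solution on $t\ge0$, and this solution converges to a critical point of $f$.*

**Proof.** The Cauchy–Schwarz inequality gives $\|Y^{\mathrm T}Y\|^2\ge\|Y\|^4/p$. The other term in (3) is quadratic, so the sub-level sets are compact. Since $F$ is polynomial, solutions exist locally and are unique. Along them, $\frac{d}{dt}f=-\|F\|^2$, so they are bounded and exist for all $t\ge0$.

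The $\omega$-limit set of a bounded solution is non-empty, connected and invariant [7, Section 6.3]. On it, $f$ equals the constant $\lim_{t\to\infty}f(Y(t))$, so $F$ vanishes there. By Proposition 1 it is a single point, to which the solution converges. □

## 3. The minor component flow

The following is the notion used in [5, Definition 9]. The word "generic", left unspecified there, is taken here in both the topological and the measure-theoretic sense.

**Definition 4** (Minor component flow). A flow on $\mathbb R^{n\times p}$ is a *minor component flow* for $C$ if it has three properties.

1. Every initial condition $X_0$ determines a unique solution $X(t)$, $t\ge0$.
2. Every such solution has a limit $X_\infty$.
3. For all $X_0$ in an open dense set whose complement has Lebesgue measure zero, the columns of $X_\infty$ are mutually orthogonal eigenvectors of $C$ belonging to its $p$ smallest eigenvalues.

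**Theorem 5** (Minor component flow). *Assume A1–A3. Then (1) is a minor component flow for $C$. For $X_0$ in the set in property 3, column $\sigma(k)$ of $X_\infty$ is*

$$\pm\sqrt{b_k(1-\lambda_k/\mu)}\;v_k,\qquad k=1,\dots,p. \tag{6}$$

Every matrix $C$ allowed in [5, Theorem 10] satisfies A3, so that theorem is included. The proof needs one more lemma.

**Lemma 6** (Avoidance). *Let $F$ be a $C^1$ vector field on a finite-dimensional Euclidean space, whose flow $\phi_t$ is defined for all $t\ge0$. Let $z$ be an equilibrium at which $L=F'(z)$ is self-adjoint and has a positive eigenvalue. Then $\{x:\phi_t(x)\to z\}$ has measure zero.*

**Proof.** Let $L\xi=\rho\xi$ with $\rho>0$ and $\xi\ne0$. Choose $c\in(0,\rho)$ not an eigenvalue of $L$, and put $M=L-cI$. Take a closed ball $V$ about $z$ on which $\|F'-L\|\le1/\|M^{-1}\|$ in operator norm. Let $K=\bigcap_{t\ge0}\phi_t^{-1}(V)$ be the closed set of points whose solutions never leave $V$.

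For $x,y\in K$, put $d(t)=\phi_t(x)-\phi_t(y)$. By the mean value inequality,

$$\dot d=cd+Md+r,\qquad \|r\|\le\|d\|/\|M^{-1}\|\le\|Md\|.$$

Therefore $q=\langle Md,d\rangle$ satisfies

$$\dot q=2cq+2\langle Md,Md+r\rangle\ge2cq.$$

Thus $q(t)\ge e^{2ct}q(0)$. Since $q$ is bounded, $q(0)\le0$. But $\langle M\xi,\xi\rangle>0$, so $x-y$ is not a non-zero multiple of $\xi$. Hence each line parallel to $\xi$ meets $K$ at most once, and $K$ is null by Fubini's theorem.

If $\phi_t(x)\to z$, then $x\in\phi_m^{-1}(K)$ for some positive integer $m$. Each of these countably many sets is null, because $\phi_m$ is a $C^1$ diffeomorphism onto its image. □

**Proof of Theorem 5.** Work with (2), which differs from (1) by an invertible linear change of variables. Lemma 3 gives properties 1 and 2.

Let $\mathcal U$ be the set of initial conditions whose limit is sorted. There are finitely many unsorted critical points, and each attracts a null set by Proposition 2 and Lemma 6. So $\mathcal U$ has null complement and is dense. For a sorted limit, $X_\infty=\mu^{-1/2}QY_\infty\Pi^{\mathrm T}$ has the columns (6), which are non-zero and mutually orthogonal.

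It remains to see that $\mathcal U$ is open. The function $f$ attains its minimum, and by Proposition 2 it does not do so at an unsorted critical point. The sorted critical points all have the same value of $f$, which is therefore the minimum. Let $\beta>\min f$ be the least value of $f$ at an unsorted critical point (the origin is one such point). Since $f$ does not increase along solutions,

$$\mathcal U=\bigcup_{t\ge0}\{Y:f(\phi_t(Y))<\beta\},$$

and this set is open. □

## 4. Connection with principal component flows

Under A1 and A2, replacing $C$ by $-C$ in (1) extracts the principal components of $C$, provided $-C$ satisfies A3.

The Oja–Brockett flow $\dot Z=SZN-ZNZ^{\mathrm T}SZ$ is also covered when $S$ is symmetric positive definite with distinct eigenvalues and $N$ satisfies A2. As observed in [5, Theorem 12], the substitution $X=S^{1/2}ZN^{1/2}$ turns it into (1) with $\mu=1$ and $C=I-S$. This $C$ satisfies A3. Theorem 5 therefore recovers the known convergence result [10]: for generic $Z(0)$, column $\sigma(k)$ of $Z(t)$ tends to a unit eigenvector for the $k$th largest eigenvalue of $S$.

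## 5. Conclusion

The convergence theorem of [5] has been proved under the slightly weaker assumptions A1–A3, for an open dense set of initial conditions of full measure. The only second-order information required is identity (5). Beyond linear algebra and calculus, the proof uses only the basic theory of ordinary differential equations and Fubini's theorem.
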